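# Sharp Identifiability Thresholds for Raw Time Series in Federated Low-Rank Koopman Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated anomaly detectors are meant to let sensor owners train together without disclosing their measurements. In the FedKAD scheme of Nguyen et al., a client lifts its sliding windows by random tanh features, retains its reduced Koopman operator, and uploads only an orthonormal basis. This paper asks when those bases determine the raw stream. For $n$ channels, window length $W$ and $m$ features, we prove that the critical stream length is

$$(n+m)W+\frac{3m^2}{2n}+O(n+m+W).$$

Below this length, finitely many uploads determine almost every stream. Above it, no number of uploads does, although the private operator is still determined. At rank $r$, only $L+3$ uploads are needed for streams of length up to $rLW$, provided $rL<m$. The results allow any number of local steps. They assume generic broadcasts, which arbitrarily small server-side noise ensures, and they establish uniqueness rather than efficient recovery. With the published SMAP and MSL settings, eight uploads determine a generic stream of 2400 time steps, more than the average client trains on.

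## I. Introduction

Sensor streams can reveal how a machine, a building or a vehicle is used. Federated learning (FL) therefore exchanges model variables in place of measurements. FedKAD [1] applies this principle to low-rank Koopman models. A client fits a private $r\times r$ operator, takes several projected gradient steps on the Stiefel manifold, and sends the resulting basis to a server.

Whether these bases determine the measurements is not evident. Each upload depends on an operator that the server never sees, and it has passed through several QR retractions. The data enter only through sums over all windows, and the windows may far outnumber the lifted coordinates.

Earlier reconstruction results do not settle the question. Gradient inversion [3]–[7] starts from neural network updates. Federated subspace iteration exposes a covariance matrix through linear equations [8], whereas the equations here are nonlinear. The injectivity results for random features in [9], [10] use more features than there are unknown scalars. A typical SMAP client in [1] holds about 53,000 scalars and uses 128 features.

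In this paper, we show that so few features can suffice. Because windows overlap, each feature exposes about $W$ further time steps. Products of features add a term quadratic in their number. Our contributions are as follows.

- We prove that the uploads determine the client's lifted second moments, and hence its private operator, however long the stream is (Theorem V.8).
- We locate the critical length for determining the stream itself. The ratio of our upper and lower bounds tends to one as $m,W\to\infty$, uniformly in $n$ (Theorem V.9).
- We bound the length exposed by a given number of uploads from both sides (Theorem V.10). For $m\ge\max(n,2r)$, the bounds agree up to a universal constant from the fourth upload on.
- We evaluate the thresholds at the four benchmark configurations of [1].

## II. Background

### A. Data Reconstruction in Federated Learning

Zhu et al. [3] recovered training inputs by matching gradients. Wang, Lee and Lei [4] proved recovery for wide networks and noted a gap between their width requirement and a parameter count. SPEAR [5] is exact for batches no larger than the input dimension and the layer width. Recent peeling attacks [6] also recover batches exactly, and TS-Inverse [7] adapts gradient matching to forecasting.

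The closest work on subspace protocols is by Wang, Liu and Zhang [8]. They show that subspace iteration reveals the local covariance, and they propose masking it with private local iterates. FedKAD instead hides a reduced operator. We show that this does not hide the covariance.

### B. Injectivity of Random Features

Amir et al. [9] proved that sums of $2q+1$ random analytic features separate all multisets described by $q$ scalars. Iurada et al. [10] studied recovery from the span of $m\gg q$ random features. Our observations are different, and our conclusions hold for almost every stream rather than for all streams. In return, $O(\sqrt q+n)$ features suffice for $q=nT$ scalars, even with $W=2$.

Several ideas below are borrowed. Eliminating competitors one dimension at a time follows [9], [11]. Comparing poles of tanh follows [12]. The last step of Lemma V.6 linearizes the blind identification argument of [13], and Section IV-B uses displacement structure [14].

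### C. Generic Identifiability

We use four standard facts.

- **F1:** A nonzero analytic function on a connected analytic manifold is nonzero almost everywhere (a.e.). Thus one example establishes an analytic full-rank condition a.e.
- **F2:** If an analytic map on $\mathbb R^q$ has injective derivative at one point, its fibre through a.e. point is countable. Indeed, select $q$ outputs with nonzero Jacobian. Their critical values form a null set by Sard's theorem, and its preimage is null by F1.
- **F3:** If an analytic map sends $\mathbb R^q$ into a manifold of dimension $q'<q$, its fibre through a.e. point contains a manifold of dimension $q-q'$. This follows from the constant rank theorem.
- **F4:** A semialgebraic set is a finite union of connected semialgebraic analytic manifolds. A semialgebraic subset with empty interior in such a manifold has smaller dimension [15].

## III. System Model and Problem Formulation

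### A. The FedKAD Client

A client holds $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^n$. Put $M=T-W$ and $D=nW+m$, where $m$ is called $d_{\rm lift}$ in [1]. For $0\le t\le M$ and $1\le j\le m$, define

$$z_t=(x_{t+1},\dots,x_{t+W}),\qquad \psi_{jt}=\tanh(w_j^\top z_t+b_j),\qquad \phi_t=(z_t,\psi_t)\in\mathbb R^D. \tag{1}$$

For $t<M$, also write $v_t=(x_{t+1},\dots,x_{t+W+1})$. The client's *moments* are

$$A=\lambda I+\sum_{t<M}\phi_t\phi_t^\top,\qquad B=\sum_{t<M}\phi_{t+1}\phi_t^\top .$$

We keep the ridge $\lambda>0$ active throughout; the experiments in [1] list $\lambda=10^{-2}$. At a basis $P$ in the Stiefel manifold $\mathrm{St}(D,r)$, the private operator is

$$Q=P^\top BP\,(P^\top AP)^{-1}. \tag{2}$$

Let $\eta$ be the step size, $\rho$ the penalty, $Z$ the broadcast and $\Lambda$ the dual variable. Set

$$\mathcal HX=2\eta\,(BXQ^\top+B^\top XQ-AXQ^\top Q),\qquad \Xi=\eta(\rho Z-\Lambda).$$

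With $Q$ fixed, the $C$ local steps of Algorithm 1 in [1] are

$$X_0=P,\qquad X_{c+1}=\mathrm{qf}\big(X_c+(I-X_cX_c^\top)(\mathcal HX_c+\Xi)\big). \tag{3}$$

Here $\mathrm{qf}$ is the orthonormal factor of the QR decomposition with positive diagonal. Its argument has full rank, since multiplying it by $X_c^\top$ gives $I$. The upload $\mathcal U_x(P,\Xi)=X_C$ is therefore analytic in all variables.

### B. Problem Formulation

Count only the rounds in which this client participates, so that $P^{k+1}=\mathcal U_x(P^k,\Xi^k)$. The server knows $T$, the hyperparameters, $(w,b)$ and the uploads $P^1,P^2,\dots$. It also knows every $\Xi^k$, because the dual recursion involves only uploads and broadcasts. It does not know $P^0$.

Scaling $(\mathcal H,\Xi)$ to zero shows that $\mathcal U_x(\cdot,\Xi)$ is homotopic to the identity of a closed connected manifold. It is therefore onto, and the first upload excludes no stream. After $K$ uploads, the candidates are exactly

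$$\mathcal X_K=\{x'\in\mathbb R^{nT}:\ \mathcal U_{x'}(P^k,\Xi^k)=P^{k+1}\ \text{ for }1\le k<K\}.$$

The problem is to decide when $\mathcal X_K=\{x\}$.

## IV. Moment Framework

### A. The Reduced Objective

Eliminating $Q$ from the optimal mode decomposition loss [1], [2] leaves a constant minus

$$F(P)=\operatorname{tr}\big[(P^\top P)^{-1}P^\top BP\,(P^\top AP)^{-1}P^\top B^\top P\big]. \tag{4}$$

This function depends only on the range of $P$. For orthonormal $P$, the matrix

$$G_x(P)=(I-PP^\top)\mathcal HP$$

is $\eta$ times its Grassmann gradient. The maps $F$, $G$ and $\mathcal U$ make sense for any real pair $(A',B')$ with $A'\succ0$. We then write $F'$, $G'$ and $\mathcal U'$.

### B. Counting the Moments

Shifting the index in a block of $A$ or $B$ changes it only by terms involving $z_0$ and $z_M$. Hence $(A,B)$ is determined by the following quantities, with all sums over $0\le t<M$.

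| Quantity | Number of scalars |
|---|---|
| $z_0,\ z_M$ | $2nW$ |
| $\sum x_{t+1+\sigma}x_{t+1}^\top$, $0\le\sigma\le W$ | $n(n+1)/2+n^2W$ |
| $\sum v_t\psi_t^\top$ and $\sum\psi_{t+1}x_{t+1}^\top$ | $mn(W+2)$ |
| $\sum\psi_t\psi_t^\top$ and $\sum\psi_{t+1}\psi_t^\top$ | $m(m+1)/2+m^2$ |

The total is $nT_+$, where

$$T_+=(n+m+2)W+2m+\frac{n+1}{2}+\frac{3m^2+m}{2n}. \tag{5}$$

We will prove identifiability up to

$$T_-=(m-2)(W+1)+(n-1)W+1+3\sum_{i\ge1}(m-4-in)_+ . \tag{6}$$

Both $T_-$ and $T_+$ equal $(n+m)W+3m^2/(2n)+O(n+m+W)$.

## V. FedKAD: Identifiability Analysis

**Assumptions.**

- **A1:** $W\ge2$, $r\ge2$, $m\ge5$, $D\ge2r+1$ and $T\ge W+r+1$. The values $C\ge1$ and $\lambda,\eta,\rho>0$ are arbitrary.
- **A2:** The triple $(x,w,b)$ has a joint density. Each client draws its initial basis independently, from a density on $\mathrm{St}(D,r)$.
- **A3:** For $k\ge1$, the matrix $\Xi^k$ has a conditional density given $(x,w,b,P^0,\Xi^0,\dots,\Xi^{k-1})$.

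*Remark V.1.* The onto map $\mathcal U_x(\cdot,\Xi)$ has invertible derivative a.e., by Sard's theorem and F1. Thus a first upload has a density, and $(x,w,b,P^1,\Xi^1,\dots,\Xi^K)$ has a joint density.

The current broadcast enters $\Xi^k$ with coefficient $\eta\rho$ or $2\eta\rho$. So A3 holds if the server adds Gaussian noise of any positive variance to its broadcasts. It also holds for the unmodified server if each preceding round averages the first uploads of two other clients. Their sum has a density, because the normal spaces of $\mathrm{St}(D,r)$ at two generic frames meet only in zero.

The analysis has four parts. We first decouple the features from the stream. We then show that the upload map determines the moments. Next, we prove two Jacobian rank bounds and pass from local to global uniqueness. The theorems combine these results.

### A. Decoupling the Features

**Lemma V.2.** *A nonzero polynomial in independent variables $(x,\psi,w)$ remains nonzero for a.e. $(x,w,b)$ after the substitution (1).*

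*Proof.* Fix $x$ with rationally independent entries at which the polynomial in $(\psi,w)$ is nonzero, and set $b=0$. Substitute $\psi_{jt}=(\zeta_{jt}-1)/(\zeta_{jt}+1)$ and clear denominators. This gives a nonzero polynomial in $(\zeta,w)$. Under (1), its monomials in $\zeta$ become

$$\prod_{j,t}\zeta_{jt}^{k_{jt}}=\exp\Big(2\sum_j w_j^\top\sum_t k_{jt}z_t\Big).$$

Distinct monomials give distinct linear forms in $w$, and such exponentials are linearly independent over polynomials. Apply F1. ∎

Consequently, to prove that a Jacobian has full rank a.e., we may choose $x$, $\psi$ and $w$ as unrelated real arrays, keeping only the rule

$$\delta\psi_{jt}=(1-\psi_{jt}^2)\,w_j^\top\delta z_t. \tag{7}$$

### B. From Uploads to Moments

The next lemma removes the inner loop.

**Lemma V.3.** *Fix $x$ and $P$.*

*(a) If $G'(P)\ne G_x(P)$, then $\mathcal U'(P,\Xi)\ne\mathcal U_x(P,\Xi)$ for a.e. $\Xi$.*

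*(b) Let $P^\top V=0$ and $\Xi_\kappa=-\kappa P-G_x(P)+\kappa^{1-C}V$. As $\kappa\to\infty$, locally uniformly in $(P,V)$,*

$$\mathcal U_x(P,\Xi_\kappa)\to\mathrm{qf}(P+V),\qquad \kappa^{1-C}(\partial_x\mathcal U_x)(P,\Xi_\kappa)\to \mathrm{Dqf}(P+V)\circ\partial_xG_x(P).$$

*The last map has the same kernel as $\partial_xG_x(P)$.*

*Proof.* (a) Take a unit vector $e\perp P$. By A1 there is an orthonormal $r$-frame $V$ orthogonal to both $e$ and $P$. Put $\Xi=\kappa(P+V)$ and let $\kappa\to\infty$.

The limits $\bar X_c$ of the iterates alternate between $P$ and $V$, and the triangular QR factors satisfy $R_c/\kappa\to I$. For $\nu_c=\kappa e^\top X_c$, equation (3) gives

$$\nu_{c+1}R_c/\kappa=\nu_c/\kappa+e^\top\mathcal HX_c-\nu_cX_c^\top(\mathcal HX_c/\kappa+P+V).$$

The limits therefore satisfy $\bar\nu_0=0$ and $\bar\nu_{c+1}=e^\top\mathcal H\bar X_c-\bar\nu_c$. Hence

$$\bar\nu_C=(-1)^{C-1}\big(\lceil C/2\rceil\, e^\top\mathcal HP-\lfloor C/2\rfloor\, e^\top\mathcal HV\big).$$

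Using both $V$ and $-V$ recovers $e^\top\mathcal HP$. Thus the function $\mathcal U_x(P,\cdot)$ determines $G_x(P)$, and F1 proves (a).

(b) For $C=1$ both limits are equalities. For $C\ge2$, replace $x$ by $x+\kappa^{1-C}\xi$ while holding $\Xi_\kappa$ fixed. Put $\tilde V=V+\partial_xG_x(P)\xi$, so that $P^\top\tilde V=0$, and write $X_c=P+N_c$. Since $(I-X_cX_c^\top)P=-(I-X_cX_c^\top)N_c$, the argument of $\mathrm{qf}$ in (3) is

$$P+N_c+(I-X_cX_c^\top)\big(\kappa N_c+O(\|N_c\|)+\kappa^{1-C}(\tilde V+o(1))\big).$$

The derivative of $\mathrm{qf}$ at $P$ fixes $\tilde V$. Induction gives $N_c=\kappa^{c-C}(\tilde V+o(1))$ for $1\le c<C$, and then $X_C\to\mathrm{qf}(P+\tilde V)$.

All maps involved extend holomorphically near their real arguments, and these estimates are uniform for small complex $\xi$. Cauchy's formula gives convergence of the derivative at $\xi=0$. Finally, $V\mapsto\mathrm{qf}(P+V)$ has the smooth left inverse $X\mapsto X(P^\top X)^{-1}-P$, which proves the statement about kernels. ∎

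The next lemma removes the private operator, by reading the moments from the complex poles of (4).

**Lemma V.4.** *For a.e. $(x,w,b)$, the following holds. If $A'\succ0$ and $G'=G_x$ on $\mathrm{St}(D,r)$, then $(A',B')=(c^2A,cB)$ for some $c\ne0$. If a pair of this form comes from a stream, then $c=1$.*

*Proof.* Almost everywhere, $A$ has at least three distinct eigenvalues and

$$B+B^\top\notin\operatorname{span}(I,A). \tag{8}$$

By Lemma V.2, it is enough to check this at $x=0$, $\psi_{1,0}=1$, $\psi_{2,1}=2$, with all other feature values zero.

Equality of the gradients makes $F'-F$ constant. This identity of rational functions extends to complex $P$. Orthogonality below refers to the bilinear form $p^\top q$.

**The residue.** The cone $\mathcal N=\{p\in\mathbb C^D:p^\top Ap=0\}$ is irreducible, and every quadratic form vanishing on it is a multiple of $p^\top Ap$. A generic $p\in\mathcal N$ therefore has $p^\top p$, $p^\top A^2p$ and $p^\top Bp$ all nonzero. The space $\mathcal E_p=\{p,Ap\}^\perp$ has dimension $D-2$ and is nondegenerate for both $I$ and $A$.

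Take $P=[p,V]$, where $V$ consists of $r-1$ generic vectors of $\mathcal E_p$. Then $P^\top AP=0\oplus V^\top AV$. At this point, the function $\det(P^\top AP)F$ takes the value $\det(V^\top AV)\,R(p,V)$, where

$$R(p,V)=\frac{(p^\top Bp)^2}{p^\top p}+\beta^\top\Pi_V\beta,\qquad \Pi_V=V(V^\top V)^{-1}V^\top,$$

and $\beta$ is the orthogonal projection of $Bp$ onto $\mathcal E_p$.

We use the following observation twice:

$$\beta^\top\Pi_V\beta-\beta'^\top\Pi_V\beta'\text{ is independent of }V\quad\Longrightarrow\quad\beta'=\pm\beta. \tag{9}$$

Indeed, differences of the projectors $\Pi_V$ span the traceless symmetric operators on $\mathcal E_p$. So $\beta\beta^\top-\beta'\beta'^\top$ is scalar there. Its rank is at most $2<D-2$, so it vanishes.

**Determining $A$.** By (9) with $\beta'=0$, the function $R(p,\cdot)$ is not identically zero. Hence $F'$ is singular at $[p,V]$ for generic $V$, and $\det(P^\top A'P)=0$ for every $V$ in $\mathcal E_p$.

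Suppose $p^\top A'p\ne0$. The form $A'$ has rank at least $D-2$ on the hyperplane $\mathbb Cp\oplus\mathcal E_p$. Its Schur complement on $\mathcal E_p$ then has rank at least $D-3\ge r-1$, so some $V$ makes the determinant nonzero. This contradiction shows that $A'$ vanishes on $\mathcal N$, and so $A'=c^2A$. Replacing $(A',B')$ by $(A'/c^2,B'/c)$ leaves $F'$ unchanged. We may therefore assume $A'=A$.

**Determining $B$.** The two residues now agree. By (9), $\beta'=\pm\beta$, and then $p^\top B'p=\pm p^\top Bp$. By irreducibility, each sign can be taken constant on $\mathcal N$. After negating $B'$ if necessary, $\Delta=B'-B$ satisfies

$$\Delta p\wedge p\wedge Ap=0,\qquad p^\top(B'-\epsilon B)p=0\qquad(p\in\mathcal N)$$

for a fixed $\epsilon\in\{\pm1\}$.

Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_i$. For $a_i\ne a_j$, the vectors $e_i/\sqrt{a_i}\pm\mathrm i\,e_j/\sqrt{a_j}$ show that $\Delta$ preserves $\operatorname{span}(e_i,e_j)$. Each $i$ has at least two such indices $j$, so $\Delta$ is diagonal. A point of $\mathcal N$ with no zero coordinate then gives $\Delta\in\operatorname{span}(I,A)$.

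The case $\epsilon=-1$ contradicts (8). Thus $\epsilon=1$ and $\Delta=\gamma A$. For orthonormal $P$,

$$F'(P)-F(P)=\operatorname{tr}\big[P^\top\big(\gamma(B+B^\top)+\gamma^2A\big)P\big].$$

This is constant only if the middle matrix is scalar, so (8) forces $\gamma=0$.

**Fixing the scale.** For any stream, $\sum_{t<M}x_{t+2}x_{t+1}^\top$ is both block $(2,1)$ of $A$ and block $(1,1)$ of $B$. It is nonzero for a.e. $x$. Hence $c^2=c$ when both pairs come from streams. ∎

### C. Rank of the Jacobian

Let $(A^\circ,B^\circ)$ denote the moments with the last feature deleted. That feature is reserved for Lemma V.7.

**Lemma V.5.** *Let $s=rL<m$ and $T\le s\lfloor(D-1-s)/n\rfloor$. Let $E_1,\dots,E_L$ be coordinate frames partitioning the first $s$ feature coordinates. For a.e. $(x,w,b)$, both $x\mapsto(G_x(E_\ell))_{\ell\le L}$ and $x\mapsto(A^\circ,B^\circ)$ have injective derivative.*

*Proof.* For orthonormal $P$, put $y_t=P^\top\phi_t$, $Y_-=[y_0,\dots,y_{M-1}]$ and $Y_+=[y_1,\dots,y_M]$. Then $F(P)=\Theta_\lambda(y)$, where

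$$\Theta_\lambda(y)=\operatorname{tr}\big[Y_+Y_-^\top(Y_-Y_-^\top+\lambda I)^{-1}Y_-Y_+^\top\big].$$

With $u=\nabla\Theta_\lambda(y)$, the chain rule gives

$$G_x(P)=\eta(I-PP^\top)\sum_{t=0}^M\phi_tu_t^\top. \tag{10}$$

**The array $u$ fills an open set.** We show that the Hessian of $\Theta_\lambda$ is nonsingular somewhere. Since $\Theta_\lambda(cy)=c^2\Theta_{\lambda/c^2}(y)$, it suffices to treat $\lambda=0$ at a point where $Y_-$ has full row rank. There,

$$\Theta_0=\|Y_+\|_F^2-\|Y_+\Pi\|_F^2,$$

where $\Pi$ projects onto $\ker Y_-$. Take $y_t=(\kappa O)^te_1$, with $O$ a cyclic permutation matrix. Then $Y_+=\kappa OY_-$, and the quadratic Taylor term is

$$\|\delta Y_+\|_F^2-\kappa^2\|\mathcal L_\kappa\delta y\|_F^2,\qquad \mathcal L_\kappa\delta y=(O\,\delta Y_--\delta Y_+/\kappa)\Pi .$$

As $\kappa\to\infty$, $\Pi$ tends to the projector onto the first $M-r$ coordinates. The maps $\mathcal L_\kappa$ have rank at most $r(M-r)$ and converge to a map of exactly that rank. They are therefore uniformly bounded below on $(\ker\mathcal L_\kappa)^\perp$ for large $\kappa$, and their kernels converge to $\{\delta y:\delta y_t=0\text{ for }t<M-r\}$.

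On this limit space $\|\delta Y_+\|_F=\|\delta y\|_F$, because $M>r$. For large $\kappa$, the Hessian is thus positive definite on $\ker\mathcal L_\kappa$ and negative definite on a complement. It is therefore nonsingular.

**A point of full rank.** We choose $x,\psi,w$ freely, as Lemma V.2 permits. Set $w_j=0$ for $j\le s$, and stack the $L$ arrays $u$ into $U\in\mathbb R^{s\times(M+1)}$. By (7), $\delta U=0$. By the previous step, $U$ can be chosen anywhere in a nonempty open set. By (10), a kernel vector satisfies

$$\sum_tU_t\,\delta z_t^\top=0,\qquad \sum_tU_t(1-\psi_{kt}^2)\,w_k^\top\delta z_t=0\quad(s<k<m). \tag{11}$$

Let $h=\lfloor(m-1-s)/n\rfloor$ and $T_1=(T-sW)_+\le sh$. Split $\{0,\dots,T_1-1\}$ into at most $h$ intervals of length at most $s$. To each interval and each channel $a$, assign a feature $k$ with $w_k^\top z_t=x_{t+1}^a$. Set $\psi_{kt}=0$ on that interval and $\psi_{kt}=1$ elsewhere. For generic $U$, the second system in (11) forces $\delta x_1=\dots=\delta x_{T_1}=0$.

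At most $s$ windows cover the remaining samples. If $U_t$ runs through distinct unit vectors at those windows and vanishes elsewhere, the first system is injective on these samples. It is therefore injective on them for generic $U$. Some $U$ in our open set meets both generic conditions.

The rows of $G_x(E_\ell)$ used in (11) are smooth functions of $(A^\circ,B^\circ)$, which proves both assertions. ∎

**Lemma V.6.** *If $T\le T_-$, then $x\mapsto(A^\circ,B^\circ)$ has injective derivative for a.e. $(x,w,b)$.*

*Proof.* Again we choose $x,\psi,w$ freely. Set $\psi_{m-1,t}=1$ for all $t$, so that this feature has zero variation. For $j\le m-2$, write $\psi_{jt}=1-2g_{jt}$. Then

$$\delta g_{jt}=-2g_{jt}(1-g_{jt})\,w_j^\top\delta z_t .$$

Each $g_j$ is a linear combination of features. A kernel vector $\delta x$ therefore preserves, to first order, all moments formed from $z$ and $g$.

Call $W+1$ consecutive samples a *block*. If $g_j$ is the indicator of a time $t_j$, then $\delta g_j=0$, and the moment $\sum_tv_tg_{jt}$ forces $\delta v_{t_j}=0$. This settles the case $T\le(m-2)(W+1)$.

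Otherwise, partition the samples, in order, into a block, an interval $I_1$, a block, an interval $I_2$, and $m-4$ further blocks. By (6), we can arrange that

$$|I_1|\le3\sum_{i\ge1}(m-4-in)_+,\qquad |I_2|\le(n-1)W+1.$$

An empty interval is skipped below. Assign the first two blocks to features $m-3$ and $m-2$, and the others to features $j\le m-4$. Begin with each $g_j$ equal to the indicator just described.

Let $J=\{t:t+1\in I_1\}$. For $j\le m-4$, also give $g_j$ generic values on $J$ and at the two adjacent times. For these features, choose $w_j^\top z_t=\varepsilon^{-j}x_{t+1}^{a(j)}$, where $a(j)\equiv j\pmod n$.

**The interval $I_1$.** Features $m-3$ and $m-2$ force $\delta x=0$ on the first two blocks. Consequently $\delta g_{jt}=0$ for $t\notin J$. For $k<j\le m-4$ and $\sigma\in\{-1,0,1\}$, we obtain

$$\sum_{t\in J}\big(\delta g_{jt}\,g_{k,t+\sigma}+\delta g_{kt}\,g_{j,t-\sigma}\big)=0.$$

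Multiply by $\varepsilon^j$ and let $\varepsilon\to0$. The limiting equations are

$$R_j\Sigma_j\big(\delta x^{a(j)}_{t+1}\big)_{t\in J}=0, \tag{12}$$

where $\Sigma_j=\operatorname{diag}\big(g_{jt}(1-g_{jt})\big)_{t\in J}$ and $R_j$ has the $3(j-1)$ rows $(g_{k,t+\sigma})_{t\in J}$.

Generically, every set of at most $3(j-1)$ columns of $R_j$ is independent. To see this, take $g_{kt}=\sum_{i=1}^3\theta_{ki}^{\,t}$ with distinct positive $\theta_{ki}$. Then $R_j$ is row equivalent to a Vandermonde matrix with positive nodes, all of whose minors are nonzero.

Impose (12) in increasing order of $j$, and let $\mathcal K$ be the kernel left so far in channel $a(j)$. The variables $g_j$ occur in neither $R_j$ nor the earlier equations. Choose $\min\{3(j-1),\dim\mathcal K\}$ coordinates that are independent on $\mathcal K$, and let $\Sigma_j$ be nonzero exactly there. Then $R_j\Sigma_j$ has that rank on $\mathcal K$, so it has at least that rank for generic $g_j$.

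In every channel $a$,

$$\sum_{j\le m-4,\ a(j)=a}3(j-1)\ \ge\ 3\sum_{i\ge1}(m-4-in)_+\ \ge\ |I_1|.$$

Thus (12) is injective, and so is the original system for small $\varepsilon>0$. We conclude that $\delta x=0$ on $I_1$ and that $\delta g=0$.

**The remaining blocks.** For $t$ in or adjacent to $J$, the vector $v_t$ lies within $I_1$ and the first two blocks. Hence $\sum_tg_{jt}\,\delta v_t=0$ reduces to $\delta v_{t_j}=0$.

**The interval $I_2$.** Let $x$ consist of unit spikes in distinct channels, all within $I_2$, including its endpoints and at spacings of at most $W$. Let $H$ have as columns the consecutive windows meeting $I_2$. Every column of $H$ is nonzero and every row has at most one nonzero entry, so $H$ has full column rank.

For streams supported in $I_2$, the raw blocks of the moments are $\lambda I+HH^\top$ and $HSH^\top$, where $S$ is the nilpotent shift. Zero variation of the first gives $\delta H=H\Omega$ with $\Omega$ skew-symmetric. Zero variation of the second gives $\Omega S=S\Omega$. Then $\Omega$ is a polynomial in $S$, hence triangular, hence zero. Therefore $\delta x=0$. ∎

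### D. From Local to Global Uniqueness

**Lemma V.7.** *Under the hypotheses of Lemma V.5 or V.6, for a.e. $(x,w,b)$ no stream $x'\ne x$ has the same moments as $x$.*

*Proof.* By F2, only countably many streams share $(A^\circ,B^\circ)$ with $x$. This set does not depend on $(w_m,b_m)$. By F1, it suffices to show that the identity

$$\sum_{t<M}v_t\tanh(w_m^\top z_t+b_m)=\sum_{t<M}v'_t\tanh(w_m^\top z'_t+b_m)\quad\text{for all }(w_m,b_m)$$

forces $x'=x$. We may assume that the samples of $x$ are distinct and nonzero.

Choose $w_m$ to separate all distinct windows on the two sides. Comparing residues in $b_m$ gives $v_t=\sum_{t':\,z'_{t'}=z_t}v'_{t'}$. These $M$ index sets are nonempty and disjoint, so $v'_t=v_{\pi(t)}$ for a permutation $\pi$. The overlap of consecutive blocks forces $\pi(t+1)=\pi(t)+1$. Thus $\pi$ is the identity. ∎

### E. Identifiability of the Private Operator

**Theorem V.8.** *Suppose A1–A3 hold and $K\ge4D^2$. Almost surely, $\mathcal X_K$ is exactly the set of streams with the same moments as $x$. In particular, the uploads determine the operator (2) at every $P$.*

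*Proof.* Call a pair $(A',B')$ with $A'\succ0$ *false* if it is not of the form $(c^2A,cB)$. We first prove the following statement.

$$\text{From any }P^k,\text{ the next two uploads almost surely exclude a fixed false pair.} \tag{13}$$

By Lemma V.4, $\|G'-G_x\|_F^2$ is a nonzero analytic function on the Grassmannian. By Lemma V.3(b), the ranges of $\mathcal U_x(P^k,\Xi)$ are dense there. By F1 and A3, $G'(P^{k+1})\ne G_x(P^{k+1})$ almost surely. Lemma V.3(a) now gives (13).

The false pairs consistent with a given history form a semialgebraic set. Decompose it as in F4 and select one point in each manifold. By (13), two further uploads almost surely exclude all selected points. Consistency is an analytic condition, so the dimension drops by at least one.

The initial dimension is $q=D(D+1)/2+D^2$. Hence no false pair remains after $2q+3\le4D^2$ uploads, and Lemma V.4 gives $c=1$ for every remaining stream. Conversely, streams with equal moments have equal upload maps. ∎

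### F. Identifiability of the Raw Stream

**Theorem V.9.** *Suppose A1–A3 hold. Almost surely:*

*(a) If $T\le T_-$, then $\mathcal X_K=\{x\}$ for all $K\ge4D^2$.*

*(b) If $T>T_+$, then $\bigcap_K\mathcal X_K$ contains a manifold of dimension $n(T-T_+)$.*

*Proof.* Part (a) follows from Theorem V.8 and Lemma V.7. For (b), apply F3 to the $nT_+$ quantities of Section IV-B. Streams that share them have equal moments. ∎

For somewhat shorter streams, far fewer uploads are needed.

**Theorem V.10.** *Suppose A1–A3 hold. Almost surely:*

*(a) If $rL<m$ and $T\le rL\lfloor(D-1-rL)/n\rfloor$, then $\mathcal X_{L+3}=\{x\}$. In particular, $T\le rLW$ suffices when $rL<m$.*

*(b) If $T>(K-1)rD/n$, then $\mathcal X_K$ contains a manifold of positive dimension.*

*Proof.* (a) Fix $(x,w,b)$ as in Lemma V.5. Joint injectivity of $\partial_xG_x(P^1),\dots,\partial_xG_x(P^L)$ is a nonempty open condition on the ranges of these frames. Choose such ranges with each $(P^k)^\top P^{k+1}$ invertible. Their bases can then be chosen so that $P^{k+1}=\mathrm{qf}(P^k+V^k)$ with $(P^k)^\top V^k=0$.

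Apply Lemma V.3(b) in each round with $\kappa$ large. This gives values $\Xi^1,\dots,\Xi^L$ and a nearby actual trajectory along which the maps $\partial_x\mathcal U_x(P^k,\Xi^k)$ are jointly injective. By the chain rule, their common kernel is the kernel of the derivative of

$$\Gamma:x\mapsto(P^2,\dots,P^{L+1}),$$

with $P^1$ and the $\Xi^k$ held fixed. By F1, F2 and Remark V.1, the set $\mathcal X_{L+1}=\Gamma^{-1}(\Gamma(x))$ is almost surely countable.

By Lemmas V.7 and V.4, the moments of every member other than $x$ form a false pair. By (13), two further uploads almost surely exclude all these members.

(b) Apply F3 to $x\mapsto(P^2,\dots,P^K)$. ∎

*Remark V.11.* With $K=L+3$, the ratio of the two bounds in Theorem V.10 tends to one when $L,W\to\infty$, $rL<m$ and $rL=o(D)$. In this regime, each uploaded scalar determines asymptotically one raw scalar.

More generally, let $m\ge\max(n,2r)$ and $K\ge4$. Take $L=\min\{K-3,\lfloor m/(2r)\rfloor\}$ and note that $T_+\le5mD/n$. Then $K$ uploads determine the stream if $T\le\min(Kr,m)D/(8n)$, and they do not if $T>5\min(Kr,m)D/n$.

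## VI. Numerical Results

Table I evaluates the bounds at the settings of [1]: $W=20$, $m=128$, and $r=24$, except that $r=32$ for PSM. The mean length is 85% of the reported training length divided by the number of clients. No reconstruction experiment was run.

**Table I. Stream lengths in time steps.**

| Setting | $n$ | Mean length | Determined by 8 uploads, up to | $T_-$ | $\lfloor T_+\rfloor$ |
|---|---|---|---|---|---|
| SMAP | 25 | 2128 | 2400 | 3865 | 4354 |
| MSL | 55 | 1836 | 2400 | 3976 | 4432 |
| PSM | 25 | 4692 | 2016 | 3865 | 4354 |
| SMD | 38 | 21505 | 2400 | 3819 | 4283 |

A client in [1] participates 7.5 times on average. Generic streams of the mean SMAP and MSL lengths are therefore determined after an ordinary number of uploads. At the mean PSM and SMD lengths the stream is never determined, although the operator eventually is.

The lift is what places SMAP and MSL below the threshold. The count (5) remains valid for $m=0$, where it gives $T_+=553$ and $T_+=1168$, respectively.

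These figures concern streams with a density. The benchmark records are standardized, clipped and partly discrete, and the experiments in [1] use a spectral cap that is absent from their Algorithm 1. Our theorems do not cover those features.

## VII. Conclusion

Under generic broadcasts, FedKAD's uploads determine the private operator however long the stream is. They determine the raw stream up to a critical length of $(n+m)W+3m^2/(2n)$, with an additive error of $O(n+m+W)$. Enlarging the random lift therefore enlarges the amount of data exposed, eventually at a quadratic rate.

We have not given an efficient reconstruction algorithm or a bound on the precision it would need, and nonuniqueness above the threshold is not a privacy guarantee. Open problems include the exact threshold, the removal of A3, and identifiability under secure aggregation.
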